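# Minimax Exponents for Distributional Off-Policy Evaluation with Sparse Hölder Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the law of a multivariate discounted return from batch data, under the supremum 1-Wasserstein metric. Suppose that each coordinate of the return is a $\beta$-Hölder function of at most $d$ among $m$ uniform latent variables. Qi, Bai, Wang and Wang obtained the error exponent $\beta/(2\beta+d)$, provided that the optimal discriminators are also sufficiently smooth and sparse. We remove the condition on discriminators, allow unknown random rewards and additive noise with independent coordinates, and determine the minimax exponent. It is $1/2$ for $d=1$ and $\beta/(2\beta+d-2)$ for every $d\ge3$. For $d=2$ and $m\ge 5$ this formula fails, and the exponent is $1/2-1/(12\beta)$. No density, rank or manifold condition is needed, and the bounds hold uniformly in the number of states.

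**Keywords:** Distributional reinforcement learning; Off-policy evaluation; Generative models; Wasserstein metric; Minimax rates

## 1 Introduction

Batch reinforcement learning aims to assess a policy from data collected under another one. When a decision has several outcomes, such as the benefit and the toxicity of a treatment, risk assessment requires the joint law of their discounted sums. Estimating an $m$-dimensional law in the Wasserstein metric is subject to the curse of dimensionality, so some structure is needed.

Qi et al. (2025) assume that the return has a $\beta$-Hölder generator whose coordinates each depend on at most $d$ arguments. They also assume that the optimal discriminators are $\theta$-Hölder functions of $d_h$ arguments. With $N$ trajectories of length $T$, their Theorem 3 bounds the supremum 1-Wasserstein error by a multiple of

$$
\max\big\{(NT)^{-\beta/(2\beta+d)},\,(NT)^{-\theta/(2\theta+d_h)}\big\}\log^2(NT).
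$$

Their reduction to the Bellman residual carries a factor $1/\{(1-\gamma)p_{\min}\}$, where $\gamma$ is the discount factor and $p_{\min}$ is the coverage constant.

We show that the generator assumption alone gives a faster rate. Define

$$
\alpha_d=\begin{cases}\dfrac12,&d=1,\\[2mm] \dfrac12-\dfrac1{12\beta},&d=2,\\[2mm] \dfrac{\beta}{2\beta+d-2},&d\ge3.\end{cases}\tag{1}
$$

Then $\alpha_d>\beta/(2\beta+d)$ for all $d$ and all $\beta\ge1$. Our estimator has error $\{(1-\gamma)p_{\min}NT\}^{-\alpha_d}$ up to logarithms, with an arbitrarily small loss in the exponent when $d=2$. Matching lower bounds show that (1) is the minimax exponent of the effective sample size $p_{\min}NT$.

For $d\ne2$, the lower bounds need no additive noise. For $d=2$, the matching lower bound uses noise and $m\ge5$. Without noise we place the exponent between $1/2-1/(12\beta)$ and $1/2-1/(16\beta)$ when $m\ge4$, so the parametric rate is still impossible.

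### 1.1 Related Work

For scalar rewards in tabular models, root-$n$ Wasserstein rates with nearly optimal horizon dependence are known (Rowland et al., 2024; Peng et al., 2024). Kuang et al. (2026) treat scalar returns by deep quantile regression. Other approaches use likelihoods (Wu et al., 2023), the energy distance (Hong et al., 2025), or kernel embeddings (Wiltzer et al., 2024; Mohammadi et al., 2026). These works use other models or losses.

The closest results concern generative models with independent observations. Our generator class comes from Haas and Richter (2020). For composite generators, which include this class, Chae (2022) proves an upper bound with exponent $\beta/(2\beta+d)$ and a lower bound with exponent $\beta/(2\beta+d-2)$. Stéphanovitch et al. (2024) attain the latter exponent, capped at $1/2$, when $d$ is the *total* latent dimension. Here the total latent dimension is $m$, and the law may have full-dimensional support. Bartl and Eckstein (2025) study a different structure, namely graphical models on the observed variables. To our knowledge, our upper bounds for $2\le d<m$ and our lower bounds for $d=2$ are new even for independent observations.

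Several ingredients are borrowed. Simulating a policy from stored transitions follows Fonteneau et al. (2010) and Mandel et al. (2016). Pairwise discriminators go back to Yatracos (1985) and are used by Chae (2022) and Stéphanovitch et al. (2024). Multiscale bounds on $W_1$, and the bump construction for $d\ge3$, are standard (Niles-Weed and Berthet, 2022; Chae, 2022). We also use Maurey's sampling argument (Pisier, 1981) and uncrossing of cuts (Gomory and Hu, 1961). The main new steps are the entropy bound in Theorem 1 and the constructions for $d=2$.

Section 2 states the model, Section 3 defines the estimator, and Section 4 gives the results. Section 5 concludes, and the appendix contains all proofs.

## 2 Preliminaries

### 2.1 Problem Formulation and Notation

Let $\mathcal S$ and $\mathcal A$ be finite, let $\mathcal X=\mathcal S\times\mathcal A$, and let $0\le\gamma<1$. The data are $N$ trajectories of $T$ transitions $(S_t,A_t,R_t,S_{t+1})$, with bounded rewards $R_t\in\mathbb R^m$.

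**Assumption 1.** *Given all earlier data and $(S_t,A_t)=x$, the pair $(R_t,S_{t+1})$ has an unknown law $p(\cdot\mid x)$.*

For a known stationary target policy $\pi$, let $\eta^\pi(x)$ be the law of $\sum_{t\ge0}\gamma^tR_t$ started from $x$. The loss is $\sup_xW_1(\widehat\eta(x),\eta^\pi(x))$.

We write $Pf=\int f\,dP$. A *dyadic* number is one of $1,2,4,\ldots$. Set $\alpha=\alpha_d$ if $d\ne2$, and fix any $\alpha\in(0,\alpha_2)$ if $d=2$. Constants $c,C$, and those hidden in $\lesssim$, depend only on $m,d,\beta,\alpha$.

### 2.2 The Generator Class

For $\beta\ge1$, the $C^\beta$ norm is the sum of the supremum norms of the derivatives of order at most $\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder seminorms of those of top order.

**Definition 1.** *For $1\le d\le m$, let $\mathcal G(d,\beta,K)$ consist of the maps $G:[0,1]^m\to\mathbb R^m$ whose coordinates each depend on at most $d$ variables and have $C^\beta$ norm at most $K$. Let $\mathcal P(d,\beta,K)$ consist of the laws of*

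$$G(Z)+\xi,\qquad G\in\mathcal G(d,\beta,K),\quad Z\sim\mathrm{uniform}(0,1)^m,$$

*where $Z,\xi_1,\ldots,\xi_m$ are independent and each $\xi_i$ has an arbitrary law on $[-K,K]$.*

For example, outcomes driven by one shared factor and one private factor each have $d=2$. The relevant variables and the noise laws are unknown. The generator assumption of Qi et al. (2025) puts every $\eta^\pi(x)$ in this class with $\xi=0$, after changing $K$ by a constant factor. We count only latent arguments and leave the dependence on $x$ unrestricted.

## 3 Distributional Off-Policy Evaluation via Multiscale Discriminators

Rescale the rewards so that $K=1$, and write $\mathcal P=\mathcal P(d,\beta,1)$.

### 3.1 Simulated Returns

For each pair $x$, list the outcomes $(R,S')$ observed after $x$ in order of occurrence. Let $n$ be the length of the shortest list, and put

$$H=\lceil\log(en)/(1-\gamma)\rceil,\qquad M=\lfloor n/H\rfloor.$$

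If $n=0$ or $M<2$, return the point mass at zero. Otherwise simulate $M$ paths of length $H$ from each $x$. At step $t\in\{0,\ldots,H-1\}$, path $j\in\{0,\ldots,M-1\}$ reads entry $jH+t+1$ in the list of its current pair and draws its next action from $\pi$. Let $\widetilde P_x$ be the empirical law of the $M$ discounted sums.

### 3.2 Discriminators

For dyadic $k$, let $\mathcal F_k$ consist of the entire functions on $\mathbb C^m$ that are real on $\mathbb R^m$ and satisfy $|f(w)|\le\exp(k^2|\operatorname{Im}w|^2)$. For a signed measure or other functional $\mu$, put $\|\mu\|_k=\sup_{f\in\mathcal F_k}|\mu f|$. This norm compares laws at spatial scale $1/k$. All sums over $k$ below run over dyadic $k\le M$.

**Lemma 1.** *For laws $P,Q$ on $[-2,2]^m$,*

$$W_1(P,Q)\lesssim M^{-1}+\sum_k k^{-1}\|P-Q\|_k.$$

For each $k$, take the partition of $\mathcal P$ supplied by Theorem 1 below and select one law from each part. For each ordered pair $P,Q$ of selected laws, choose $f\in\mathcal F_k$ with $|(P-Q)f|\ge\|P-Q\|_k/2$. These functions form the finite class $\mathcal D_k$.

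### 3.3 Estimation

Define

$$\Delta(\mu)=\sum_k k^{-1}\max_{f\in\mathcal D_k}|\mu f|.$$

The estimator $\widehat\eta(x)$ minimizes $\Delta(P-\widetilde P_x)$ over a fixed finite $1/M$-net of $(\mathcal P,W_1)$ contained in $\mathcal P$.

## 4 Statistical Analysis

**Assumption 2.** *For every $x\in\mathcal X$, $\eta^\pi(x)\in\mathcal P(d,\beta,K)$.*

**Assumption 3.** *The trajectories are independent and identically distributed and follow a stationary behavior policy $b$. Every pair $x$ satisfies $T^{-1}\sum_{t<T}\Pr\{(S_t,A_t)=x\}\ge p_{\min}>0$. The $t$-step kernels $p_t^b$ on $\mathcal X$ satisfy*

$$\tau:=1+\sum_{t\ge1}\max_{x,x'}\|p_t^b(\cdot\mid x)-p_t^b(\cdot\mid x')\|_{TV}<\infty.$$

Since $\mathcal X$ is finite, Assumption 3 follows from the sampling, coverage and geometric ergodicity assumptions of Qi et al. (2025). The initial law need not be stationary.

The first theorem bounds the complexity of the model at each scale. Write $A\lessapprox B$ for $A\le CB\log^C(eM)$.

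**Theorem 1.** *Let $M\ge2$ and $\varepsilon=M^{-\alpha}$. For every dyadic $k\le M$, the class $\mathcal P(d,\beta,1)$ can be partitioned into $J_k$ sets of $\|\cdot\|_k$-diameter at most $r_k$, where*

$$r_k\lessapprox k\varepsilon,\qquad\log J_k\lessapprox k^2M\varepsilon^2.$$

Covering the generators directly costs entropy of order $\varepsilon^{-d/\beta}$ at every scale, which leads to the exponent $\beta/(2\beta+d)$. Theorem 1 improves on this because most of the fine structure of a generator is invisible at coarse scales.

The next bound needs no mixing or stationarity of the behavior policy.

**Theorem 2.** *Under Assumptions 1 and 2, for $0<\delta<1$, with probability at least $1-\delta$, either $n=0$ or*

$$
\sup_xW_1(\widehat\eta(x),\eta^\pi(x))\lesssim K\log^C(en)\left[\{(1-\gamma)n\}^{-\alpha}+\sqrt{\frac{\log(2|\mathcal X|/\delta)}{(1-\gamma)n}}\right].
$$

Bounding $n$ from below gives the main result.

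**Theorem 3.** *Under Assumptions 1–3, if $p_{\min}NT\ge C\tau\log(eNT)$, then with probability at least $1-1/(NT)$,*

$$
\sup_xW_1(\widehat\eta(x),\eta^\pi(x))\lesssim K\,\{(1-\gamma)\,p_{\min}NT\}^{-\alpha}\log^C(eNT).
$$

The exponents (1) cannot be increased under these assumptions.

**Theorem 4.** *Fix $\gamma\in[0,1)$. In each case below, for every sufficiently large $n_0$ there is a finite family of models satisfying Assumptions 1–3, with common $\mathcal S,\mathcal A,\pi,b,p_{\min}$ and with $\tau\le3$, that has the following property. Whenever $p_{\min}NT\le n_0$, every estimator has loss at least $cK\ell(n_0)$, with probability at least $1/4$, in some model of the family.*

*(a) If $d\ne2$, then $\ell(n_0)=n_0^{-\alpha_d}$ and $\xi=0$. For $\gamma=1/2$, the reward can moreover be a known deterministic function of $(S_t,A_t,S_{t+1})$.*

*(b) If $d=2$ and $m\ge5$, then $\ell(n_0)=n_0^{-\alpha_2}/\sqrt{\log n_0}$.*

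*(c) If $d=2$, $m\ge4$ and $\xi=0$ is imposed, then $\ell(n_0)=n_0^{-1/2+1/(16\beta)}/\sqrt{\log n_0}$.*

With unknown random rewards, two states suffice in all three cases. With known rewards and a fixed state space, estimating the transition matrix gives a root-$n$ rate whose constant grows with $|\mathcal S|$. Part (a) shows that for $d\ge3$ this rate cannot hold uniformly in $|\mathcal S|$.

## 5 Conclusion

The sparse generator assumption suffices for a polynomially faster rate than that of Qi et al. (2025), and (1) gives the minimax exponent under Assumptions 1–3, with $m\ge5$ when $d=2$. The result is statistical: the estimator uses $(d,\beta,K)$ and searches large finite sets. We have not optimized the logarithms or the dependence on $m$ and $\gamma$. For $d=2$, the exact exponent in the noise-free subclass remains open.

## Appendix A: Proofs of Lemma 1 and Theorem 1

Cauchy's estimate on polydiscs of radius $1/k$ gives, for $f\in\mathcal F_k$,

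$$|\partial^\nu f(w)|\le\nu!\,k^{|\nu|}\exp\{(k|\operatorname{Im}w|+\sqrt m)^2\}.\tag{2}$$

### A.1 Proof of Lemma 1

It suffices to consider 1-Lipschitz functions $f$ on $\mathbb R^m$ with $|f|\le2\sqrt m$. Let $g_\sigma$ be the density of $N(0,\sigma^2I)$. For bounded measurable $u$, the function $u*g_{1/k}$ belongs to $\|u\|_\infty\mathcal F_k$.

Put $f_k=f*g_{1/k}$. Then $f_1\in C\mathcal F_1$, $\|f-f_k\|_\infty\lesssim1/k$, and

$$f_k-f_{k/2}=(f-f*g_{\sqrt3/k})*g_{1/k}\in(C/k)\mathcal F_k.$$

Telescoping proves the lemma. ∎

### A.2 Polynomial Approximation and Parameter Counting

Enlarge the set $V_i$ of variables of $G_i$ so that $|V_i|=d$. There are boundedly many patterns $(V_i)$, so we fix one. Polynomial degrees are measured separately in each variable.

**Lemma 2.** *For $G\in\mathcal G(d,\beta,1)$ and dyadic $L$, there is a polynomial map $G_L$ of degree at most $L$, with the same pattern, such that $\|G-G_L\|_\infty\lesssim L^{-\beta}$.*

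*Moreover, let $k\le L\le M^C$, $|\nu|\le C$ and $f\in\mathcal F_k$. There is a polynomial $\Phi$ of degree $\lambda\lessapprox L$ with $\|\partial^\nu f\circ G_L-\Phi\|_\infty\le1/M$. The map $G_L\mapsto\Phi$ is $M^C$-Lipschitz in the supremum norm, uniformly in $f$.*

*Proof.* Substitute $z_v=(1+\cos\theta_v)/2$. Then $G$ is periodic and even in each $\theta_v$, with bounded $C^\beta$ norm. Convolve it with $L^m\varphi(L\,\cdot)$, where $\widehat\varphi$ is a product of even smooth cutoffs supported in $[-1,1]$ and equal to one near zero.

The result $G_L$ is a cosine polynomial, hence a polynomial in $z$ of degree at most $L$, and it has the same pattern. All moments of $\varphi$ of positive order vanish, so Taylor's formula gives the approximation bound. Also $\|\nabla_\theta G_L\|_\infty\lesssim1$.

A trigonometric polynomial of degree $L$ grows by a factor of at most $e^m$ on the strip $\max_v|\operatorname{Im}\theta_v|\le1/L$. Applying this to $\nabla_\theta G_L$ gives $|\operatorname{Im}G_L|\lesssim1/L\le1/k$ on the strip. By (2), $\partial^\nu f\circ G_L$ is bounded there by $Ck^{|\nu|}$. Its Fourier coefficient of index $j$ is therefore at most $Ck^{|\nu|}e^{-|j|_1/L}$.

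Truncating the Fourier series at $\lambda=\lceil CL\log(eM)\rceil$ gives $\Phi$. The truncation operator has norm at most $(2\lambda+1)^m$, which with (2) proves the last claim. ∎

Say that a family of functionals on $\mathcal F_k$ *has $D$ parameters* if, up to an error $O(1/M)$ in $\|\cdot\|_k$, it is an $M^C$-Lipschitz image of a subset of $[-M^C,M^C]^D$. Throughout, $D\le M^C$. Rounding the parameters partitions such a family into $\exp(CD\log M)$ sets of diameter $O(1/M)$.

It is therefore enough to write $f\mapsto\int f(G(z))\,dz$, up to an error $\lessapprox k\varepsilon$, as a sum of $\lessapprox1$ terms, each with $\lessapprox k^2M\varepsilon^2$ parameters. We then take the common refinement of their partitions. The noise is handled in Section A.3.

By Lemma 2, a term $\int\partial^\nu f(G_L)\prod_ju_j\,dz$ with boundedly many bounded factors can be replaced by $\int\Phi\prod_ju_j\,dz$. We use the following consequence of orthogonality.

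**Truncation rule.** If the product of $\Phi$ and all factors other than $u_j$ has degree at most $D_v$ in $z_v$, then truncating the Legendre expansion of $u_j$ at degree $D_v$ in $z_v$ leaves the integral unchanged.

Truncation adds no variables and raises no degrees, so the rule can be applied successively. Once all factors are polynomials of degree at most $M^C$, their Legendre coefficients and those of $G_L$ serve as parameters.

### A.3 The Noise and the Case $d=1$

Consider the laws supported on a curve of length at most $C$ in $[-1,1]^m$. Such a curve meets $O(k)$ cubes of the grid of side $1/k$, and there are $\exp\{O(k\log(2k))\}$ possible lists of cubes.

By (2), the Taylor term of index $\nu$ of $f\in\mathcal F_k$ at the center of a cube is at most $e^m2^{-|\nu|}$ on that cube. Given the list, the law is thus determined up to $O(1/M)$ in $\|\cdot\|_k$ by its moments of order at most $C\log(eM)$ in each cube, in coordinates centered and scaled to the cube. These laws can therefore be partitioned into sets of diameter $O(1/M)$, with log-cardinality $\lessapprox k\le k^2M\varepsilon^2$.

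Since $\mathcal F_k$ is invariant under real translations,

$$\|P*Q-P'*Q'\|_k\le\|P-P'\|_k+\|Q-Q'\|_k.$$

The noise $\xi$ is a sum of $m$ independent vectors supported on segments. When $d=1$, $G(Z)$ is likewise a sum of $m$ independent vectors supported on curves of bounded length. This proves Theorem 1 for $d=1$ and reduces the other cases to $\xi=0$.

### A.4 The Case $d\ge3$

Let $E$ be the largest dyadic number not exceeding $M^{1/(2\beta+d-2)}$. Then $\varepsilon\asymp E^{-\beta}$, and the permitted number of parameters is $\lessapprox k^2E^{d-2}$.

If $k>E$, replace $G$ by $G_E$. The error is $O(k\varepsilon)$, and the number of parameters is $O(E^d)=O(k^2E^{d-2})$.

Suppose that $k\le E$. Let $L_0$ and $L_1$ be the largest dyadic numbers not exceeding $(k^2E)^{1/3}$ and $(kE)^{1/2}$, respectively. Then $k\le L_0\le L_1\le E$. With $u_L=G-G_L$, Taylor's formula gives

$$
f(G)=f(G_{L_0})+\nabla f(G_{L_0})\cdot u_{L_0}+\tfrac12\nabla^2f(G_{L_0})[u_{L_0},u_{L_0}]+O(k^3L_0^{-3\beta}).
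$$

Since $\beta\ge1$, the remainder is $O(k^{3-2\beta}E^{-\beta})=O(k\varepsilon)$. By the truncation rule, the integrals of the first two terms have $\lessapprox L_0^d\le k^2E^{d-2}$ parameters.

For the quadratic term, put $h_L=G_L-G_{L/2}$ and $w_L=u_{L/2}+u_L$. Both are $O(L^{-\beta})$. Every symmetric bilinear form satisfies

$$[u_{L_0},u_{L_0}]=[u_{L_1},u_{L_1}]+\sum_{L_0<L\le L_1}[h_L,w_L],$$

where $L$ is dyadic. The first term contributes $O(k^2L_1^{-2\beta})=O(k\varepsilon)$.

For each $L$ in the sum, let $\ell=k^2E/L^2$. This number is dyadic and satisfies $k\le\ell\le L_0$. Replacing $\nabla^2f(G_{L_0})$ by $\nabla^2f(G_\ell)$ costs

$$O(k^3\ell^{-\beta}L^{-2\beta})=O\{k^3(k^2E)^{-\beta}\}=O(k\varepsilon).$$

It remains to count the parameters of $\int\Phi\,h_{L,i}w_{L,j}\,dz$, where $\Phi$ has degree $\lambda\lessapprox\ell$ and depends on the $O(\ell^d)$ coefficients of $G_\ell$.

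If $V_i=V_j$, treat $h_{L,i}w_{L,j}$ as one factor and truncate it at degree $\lambda$. This leaves $\lessapprox\ell^d$ coefficients.

If $V_i\ne V_j$, first truncate $w_{L,j}$ at degree $L+\lambda$. Each of the two factors has a variable absent from the other, and we truncate it at degree $\lambda$ in that variable.

In both cases the number of parameters is

$$\lessapprox\ell L^{d-1}=k^2EL^{d-3}\le k^2E^{d-2}.$$

This proves Theorem 1 for $d\ge3$.

### A.5 The Case $d=2$

Here Taylor terms of higher order matter. We regard each factor as an edge joining its two variables.

Consider a finite loopless multigraph with edge weights $x_e\ge0$, and let $a\ge0$. For a set $I$ of edges, let $V(I)$ be its set of endpoints. Let $x_v(I)$ be the largest weight of an edge of $I$ at $v$, or zero if there is none. Put

$$\phi(I)=a|V(I)|+\sum_v\min\{x_v(I),x_v(I^c)\}.$$

**Lemma 3.** *If $a+\sum_ex_e<4$ or $\sum_e(a+x_e)<6$, then the edges can be partitioned into sets $I$ with $\phi(I)\le2a+2$.*

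*Proof.* Call $I$ *good* if $\phi(I)\le2a+2$. We first show that every edge lies in a good set. Suppose that $e_0$ does not.

For a vertex set $U$ containing the endpoints of $e_0$, choose at each vertex of $U$ a heaviest edge leaving $U$, if there is one. These edges are distinct; call their set $\mathcal B(U)$. The set of edges inside $U$ is not good, so

$$\sum_{e\in\mathcal B(U)}x_e>2-(|U|-2)a.$$

Start with $U_0=V(\{e_0\})$, and put $\mathcal B_i=\mathcal B(U_i)$, $U_{i+1}=U_i\cup V(\mathcal B_i)$ and $j_i=|\mathcal B_i|$. The sets $\mathcal B_0,\mathcal B_1,\mathcal B_2$ are disjoint, and their total weights exceed

$$2,\qquad2-j_0a,\qquad2-(j_0+j_1)a,$$

respectively. In particular $j_0\in\{1,2\}$. If $x_*$ is the largest weight of an edge inside $U_0$, then the set of these edges has $\phi\le2a+j_0x_*$. Hence $x_*>2/j_0$.

There are three cases.

- If $j_0=1$, then $\sum x_e>4$ and $\sum(a+x_e)\ge2a+4+(2-a)\ge6$.
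- If $j_0=2$ and $a\ge1$, then $a+\sum x_e\ge a+3\ge4$ and $\sum(a+x_e)\ge3a+3\ge6$.
- If $j_0=2$ and $a<1$, then $a+\sum x_e\ge a+3+(2-2a)>4$, and
$$\sum(a+x_e)\ge(3+j_1)a+3+(2-2a)+\{2-(2+j_1)a\}=7-a>6.$$

Each case contradicts the hypothesis. Thus good sets cover the edges.

Next we claim that

$$\phi(I\setminus J)+\phi(J\setminus I)\le\phi(I)+\phi(J).\tag{3}$$

The term $a|V(I)|$ satisfies (3) by monotonicity. The term of $\phi(I)$ at $v$ is the integral over $s>0$ of the indicator that $I$ splits $\{e\ni v:x_e>s\}$ into two nonempty parts. These indicators also satisfy (3). If neither $I$ nor $J$ splits the set, neither difference does. If exactly one does, the other contains the set or misses it, so at most one difference splits it.

Choose a cover by good sets with the smallest sum of cardinalities. If two members $I,J$ overlap, then (3) shows that $I\setminus J$ or $J\setminus I$ is good. Substituting it for the corresponding member gives a smaller cover. The minimal cover is therefore a partition. ∎

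We now prove Theorem 1 for $d=2$. Put $\rho=M^{1/(12\beta)}$ and $\zeta=12\beta(\alpha_2-\alpha)>0$, so that

$$\varepsilon=\rho^{1-6\beta+\zeta},\qquad M\varepsilon^2=\rho^{2+2\zeta}.$$

Choose a dyadic $\kappa\in[k\rho^\zeta,2k\rho^\zeta)$. The permitted number of parameters is $\lessapprox\kappa^2\rho^2$.

Replace $G$ by $G_{L_*}$, where $L_*$ is the smallest dyadic number at least $\max(\kappa,M)$. This costs $O(k/M)$. Expand $f(G_{L_*})$ around $G_\kappa$ with remainder of order $t_0=\lceil12\beta/\zeta\rceil$. The remainder is $O\{(k\kappa^{-\beta})^{t_0}\}=O(1/M)$.

Substituting $G_{L_*}-G_\kappa=\sum_{\kappa<L\le L_*}h_L$ leaves $\lessapprox1$ terms, which are constant multiples of

$$\Lambda(f)=\int\partial^\nu f(G_\kappa)\prod_{e=1}^th_e\,dz,\qquad|\nu|=t<t_0.$$

Here $h_e$ is a coordinate of $h_{L_e}$, so it has two variables, degree at most $L_e$ and size $O(L_e^{-\beta})$. The term with $t=0$ has $O(\kappa^2)$ parameters. For $t\ge1$, replace $\partial^\nu f(G_\kappa)$ by $\Phi$, of degree $\lambda\lessapprox\kappa$, and put

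$$A=k^{t-1}\prod_eL_e^{-\beta}.$$

**Large terms: $A>\rho^{2-6\beta}$.** Put $a=\log_\rho\kappa$ and $x_e=\log_\rho(L_e/\kappa)$. Since $A\le\kappa^{t-1}\prod_eL_e^{-\beta}$,

$$(\beta-1)\sum_e(a+x_e)+\Big(a+\sum_ex_e\Big)<6(\beta-1)+4.$$

Thus Lemma 3 applies. For each part $I$, treat $\prod_{e\in I}h_e$ as one factor. Its degree in $z_v$ is $O(\kappa\rho^{x_v(I)})$, while the product of $\Phi$ and the other factors has degree $\lessapprox\kappa\rho^{x_v(I^c)}$. After truncation, this factor has $\lessapprox\rho^{\phi(I)}\le\kappa^2\rho^2$ coefficients.

**Small terms: $A\le\rho^{2-6\beta}$.** In the angular variables of Lemma 2, the integral is the average of $\Phi U$ over the torus, where

$$U=\prod_{v=1}^m\frac\pi2|\sin\theta_v|\;\prod_eh_e.$$

Let $\Gamma$ be the product grid with $2\lambda+1$ equally spaced points in each variable. For a uniform random shift $\sigma$, let $\Lambda_\sigma(\Phi)$ be the average of $\Phi U$ over $\Gamma+\sigma$. It is unbiased for the integral.

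The shifted grid integrates $\Phi^2$ exactly. Hence $\Lambda_\sigma$ has norm at most $\|U\|_\infty$ as a functional on the $L^2$ space of trigonometric polynomials of degree at most $\lambda$. By the variance identity in Hilbert space, some average of $\lceil\rho^2\rceil$ such functionals is within $\|U\|_\infty/\rho$ of their mean.

Since $\|\Phi\|_2\lesssim k^t$, the resulting error is $O(kA/\rho)=O(k\varepsilon)$, uniformly in $f$. The approximating functional is an $M^C$-Lipschitz function of $G_\kappa$, the shifts, and the values of each $h_e$ on the two-dimensional projections of the shifted grids. These are $\lessapprox\kappa^2\rho^2$ parameters. This completes the proof of Theorem 1. ∎

## Appendix B: Proofs of Theorems 2 and 3

### B.1 Proof of Theorem 2

Take $K=1$. Generate the data from independent infinite lists, one for each $x$, with independent entries drawn from $p(\cdot\mid x)$. The $j$th visit to $x$ reads the $j$th entry of its list. By Assumption 1, this gives the correct law of the data.

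Fix $x$ and a deterministic value of $n$ with $M\ge2$, and apply the estimator to the first $n$ entries of each list. Different steps and different paths use different list positions. The simulated paths are therefore independent paths of the target policy.

Continue them independently to infinity, and let $P_M$ be the empirical law of their full returns. These returns are independent with law $P=\eta^\pi(x)$. All returns lie in $[-2,2]^m$, so $W_1(P_M,\widetilde P_x)\lesssim\gamma^H\le1/M$. By (2), $\Delta(Q-Q')\lessapprox W_1(Q,Q')$ for any two laws.

We have $|\mathcal D_k|\le J_k^2$, and its members are bounded by one on $\mathbb R^m$. By Hoeffding's inequality, with probability at least $1-\delta'$, simultaneously for all $k$,

$$\max_{f\in\mathcal D_k}|(P_M-P)f|\le\sqrt{2\log(4kJ_k^2/\delta')/M}.$$

Theorem 1 then gives

$$\Delta(\widetilde P_x-P)\lessapprox\varepsilon+\sqrt{\log(2/\delta')/M}.\tag{4}$$

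Let $P'$ be a net point within $1/M$ of $P$. By the definition of the estimator,

$$\Delta(\widehat\eta(x)-P)\le\Delta(P'-P)+2\Delta(\widetilde P_x-P),$$

so the bound (4) also holds for $\Delta(\widehat\eta(x)-P)$.

For $Q,Q'\in\mathcal P$, comparison with the selected laws in their parts gives

$$\|Q-Q'\|_k\le2\max_{f\in\mathcal D_k}|(Q-Q')f|+6r_k.$$

Lemma 1 now yields $W_1(\widehat\eta(x),P)\lessapprox M^{-\alpha}+\sqrt{\log(2/\delta')/M}$.

Take $\delta'=\delta/(2|\mathcal X|n^2)$ and a union bound over $x$ and $n$. The bound then holds at the observed $n$. If $M\ge2$, use $M\gtrsim(1-\gamma)n/\log(en)$. If $M<2$, then $(1-\gamma)n\lesssim\log(en)$, and the claim follows because the loss is bounded. ∎

### B.2 Proof of Theorem 3

Concatenate the trajectories into a time-inhomogeneous Markov chain $X_1,\ldots,X_{NT}$. Fix $x$, and let $\mu\ge p_{\min}NT$ be its expected number of visits. Let $W_I$ count its visits during a time interval $I$, and let a prime denote conditioning on the history before $I$.

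The definition of $\tau$ gives $|\mathbb E'W_I-\mathbb EW_I|\le\tau$. For $s<t$ in $I$, the conditional covariance of the two visit indicators is

$$\Pr{}'(X_s=x)\{\Pr(X_t=x\mid X_s=x)-\Pr{}'(X_t=x)\}.$$

Summing gives $\operatorname{Var}'(W_I)\le2\tau\,\mathbb E'W_I$.

Since $\mu\ge65\tau$, there are $J\ge\mu/(130\tau)$ consecutive intervals with expected counts in $[64\tau,65\tau]$. By Chebyshev's inequality, each contains at least $31\tau$ visits with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, at least half of them do so, except with probability $e^{-J/8}$. A union bound gives

$$\Pr(n<p_{\min}NT/9)\le|\mathcal X|\exp\{-p_{\min}NT/(1040\tau)\}.$$

Since $|\mathcal X|\le1/p_{\min}\le NT$, this is at most $1/(2NT)$ under the stated condition. Apply Theorem 2 with $\delta=1/(2NT)$. Its second term is absorbed because $\alpha\le1/2$; when $(1-\gamma)p_{\min}NT<1$, the claim is immediate from boundedness. ∎

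## Appendix C: Proof of Theorem 4

### C.1 Reduction to a Family of Laws

We construct laws $P_\omega\in\mathcal P(d,\beta,C)$. Multiplying all rewards by $K/C$ gives the theorem for general $K$.

The target policy always takes an action $a_0$, which never leads to a distinguished state $s_0$. For each state $s$, add an action that moves to $s$ with reward zero. The return after this action is $\gamma$ times the return from $(s,a_0)$, so it remains in the class. The behavior policy and the initial state are uniform.

At every time, each state has probability at least $1/(|\mathcal S|+1)$, and $s_0$ has probability at most $1/|\mathcal S|$. Thus we may take $p_{\min}=(|\mathcal S|+1)^{-2}$, and $(s_0,a_0)$ is visited at most $2n_0$ times in expectation. Two copies of the chain that share their actions merge at the first shared action other than $a_0$, so $\tau\le3$.

For random rewards, use two states. From $(s_0,a_0)$, draw the reward from $P_\omega$ and move to a state where $a_0$ gives reward zero forever. Then $\eta^\pi(s_0,a_0)=P_\omega$.

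Only the kernel at $(s_0,a_0)$ will depend on $\omega\in\Omega$. Suppose that these kernels have pairwise Kullback–Leibler divergence at most $\mathsf k$, where

$$2n_0\mathsf k\le\tfrac1{10}\log|\Omega|.\tag{5}$$

By the chain rule and Fano's inequality, or Pinsker's inequality when $|\Omega|=2$, every estimator then has loss at least $\frac12\min_{\omega\ne\omega'}W_1(P_\omega,P_{\omega'})$ with probability at least $1/4$ in some model.

We use one packing fact. Any subset of $\{\pm1\}^D$ containing at least half of the cube includes $e^{D/8}/2$ or more points at pairwise Hamming distance at least $D/4$. This follows by greedy selection, since a ball of radius $D/4$ occupies a fraction at most $e^{-D/8}$ of the cube.

### C.2 Proof of Part (a)

Let $r=\lceil\beta\rceil+1$, and let $\Psi(y)=\prod_{i\le d}\{y_i(1-y_i)\}^r$ on $[0,1]^d$, extended by zero. For an integer $k\ge2$ and $B\le ck^{1-\beta}$, put

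$$U_\omega(y)=\frac Bk\sum_{j\in\{0,\ldots,k-1\}^d}\omega_j\Psi(ky-j),\qquad p_\omega=1+\partial_1U_\omega.$$

For small $c$, the map $y\mapsto(y_1+U_\omega(y),y_2,\ldots,y_d)$ is a diffeomorphism of the cube with Jacobian $p_\omega\ge1/2$. Its inverse has bounded $C^\beta$ norm and generates the density $p_\omega$. Set the remaining $m-d$ coordinates to zero.

The pairwise divergences are $O(B^2)$. If $\omega,\omega'$ differ in at least a quarter of their entries, then $p_\omega-p_{\omega'}$ has squared $L^2$ norm $\gtrsim B^2$ and Lipschitz constant $O(Bk)$. Using it as a test function gives $W_1(P_\omega,P_{\omega'})\gtrsim B/k$.

For $d\ge3$, take $k=\lceil n_0^{1/(2\beta+d-2)}\rceil$, $B=ck^{1-\beta}$ and a packing with $D=k^d$. For $d=1$, take $k=2$, $B=cn_0^{-1/2}$ and $\omega=\pm(1,1)$. In both cases (5) holds for small $c$, and $B/k\asymp n_0^{-\alpha_d}$.

**Known deterministic rewards.** Let $\gamma=1/2$ and $r_0=2^{-2rd}$. Let $\mathcal Q$ consist of the polynomial densities on $[0,1]^d$ of degree at most $2r$ whose nonconstant monomial coefficients have absolute sum at most $r_0$. This is a cross-polytope with a finite vertex set $\mathcal V$, and its members are at least $1-r_0$ everywhere.

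The class $\mathcal Q$ is closed under conditioning on a subcube $(e+[0,1]^d)/2$, $e\in\{0,1\}^d$, and rescaling to the unit cube. Indeed, the nonconstant coefficients of $\{(y+e)/2\}^\nu$ sum to at most $1-r_0$, and the normalizing constant is at least $1-r_0$.

Use the states $s_0$ and $(j,v)$, where $j\in\{0,\ldots,k-1\}^d$ and $v\in\mathcal V$. Define the action $a_0$ as follows.

- Entering $(j,v)$ gives reward $j/k$.
- From $(j,v)$, draw a subcube $e$ with its probability under $v$. Write the rescaled conditional density as a mixture of vertices, draw $v'$ from the mixing weights, and move to $(e,v')$.
- From $s_0$, draw $j$ uniformly. Draw $v$ from mixing weights for $1+B\omega_j\partial_1\Psi\in\mathcal Q$, and move to $(j,v)$.

Since the uniform density is the center of $\mathcal Q$, the last weights can be chosen as $\{1+O(B)\}/|\mathcal V|$. The divergences between the kernels at $(s_0,a_0)$ are therefore still $O(B^2)$.

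Assign to $((j,v),a_0)$ the law of $2V/k$ with $V\sim v$, and to $(s_0,a_0)$ the law $P_\omega$. These laws solve the distributional Bellman equation. Its bounded solution is unique, because the Bellman operator contracts the supremum $W_1$ metric by $\gamma$. Finally, each of the finitely many positive polynomial densities $v$ has a smooth generator in $d$ variables, given by its successive conditional quantiles. Assumption 2 holds, and the same lower bound follows. ∎

### C.3 Proof of Part (b)

The construction makes the unknown signs visible only through a product of three small perturbations.

**Construction.** Let $k$ be a large integer, $L=k^2$ and $B=ck^{1-2\beta}$. Fix a nonzero smooth $\psi$ supported in $(0,1)$ with $0\le\psi\le1$. For $0\le l<L$, put

$$\psi_l(x)=\psi\{L(x-1)-l\},\qquad e_l(y)=\cos\{2\pi(k+(l\bmod4k))y\}.$$

Cell $i$ is the interval $[1+i/k,1+(i+1)/k]$. It carries the indices $I_i=\{ik,\ldots,ik+k-1\}$. Call it *active* if $3\le i\le k-4$, and let $I$ be the union of the active index sets. For $\omega\in\{\pm1\}^{I\times I}$, extended by $\omega_{ll'}=1$ to all other pairs, define

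$$u(x,y)=B\sum_{l\in I}\psi_l(x)e_l(y),\qquad h_\omega(x,x')=\frac Bk\sum_{l,l'<L}\omega_{ll'}\psi_l(x)\psi_{l'}(x').$$

Rescale $Z_1,Z_2$ to be uniform on $[-2,2]$. Fix an even smooth $\chi$ that equals $|z|$ for $|z|\ge1$ and takes values in $[0,1)$ otherwise. Put $X_j=\chi(Z_j)$ and $\sigma_j=\operatorname{sign}Z_j$. The signs are independent of $(X_1,X_2)$.

The law $P_\omega$ has the following five coordinates, with all others zero.

- For $j=1,2$, $V_j=X_j+\xi_j$, where $\xi_j$ is uniform on $[0,2/k]$.
- For $j=1,2$, $Y_j$ has conditional density $1+\sigma_ju(X_j,\cdot)$ on $[0,1]$. It is generated from $Z_{j+2}$ by the conditional quantile function.
- $Y_0=\sigma_1\sigma_2h_\omega(X_1,X_2)+\xi_0$, where $\xi_0$ has density $q(y)=k\cos^2(\pi ky/2)$ on $[-1/k,1/k]$.

The derivatives of order $s$ of $h_\omega$ and of $\int_0^yu(x,t)\,dt$ are $O(cL^{s-\beta})$. Both functions vanish near the points where the relevant signs change. By interpolation and the implicit function theorem, every generator coordinate has bounded $C^\beta$ norm. Each uses at most two latent variables, so $P_\omega\in\mathcal P(2,\beta,C)$.

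**Divergence.** Put $q_\pm(y;h)=\{q(y-h)\pm q(y+h)\}/2$. After averaging over the signs, the density of $(Y_0,Y_1,Y_2)$ given $(X_1,X_2)$ is

$$q_+(y_0;h_\omega)+u(X_1,y_1)\,u(X_2,y_2)\,q_-(y_0;h_\omega).$$

The first term does not depend on $\omega$, and neither does the law of $(V_1,V_2)$.

Condition on $(V_1,V_2)$. If either window $[V_j-2/k,V_j]$ misses the active cells, the conditional law does not depend on $\omega$. Otherwise both windows lie in $[1,2]$, and $X_1,X_2$ are independent and uniform on them. The conditional density then has the form

$$\bar q(y_0)+B^2\sum_{l,l'\in I}\omega_{ll'}A_{ll'}(y_0)e_l(y_1)e_{l'}(y_2),$$

where $\bar q$ and $A_{ll'}$ do not depend on $\omega$. It is at least $(1-B^2)\bar q\ge\bar q/2$.

Define

$$Q_\pm(y)=\int_{[0,1]^2}\big|q_\pm\big(y;(B/k)\psi(s)\psi(t)\big)\big|\,ds\,dt.$$

Each window meets the interiors of at most $2k+1$ of the intervals of length $1/L$, and contains at least $2k-1$ of them. Hence $\bar q\ge Q_+/4$ and $|A_{ll'}|\le Q_-/(4k^2)$. At most $(2k+1)^2$ of the $A_{ll'}$ are nonzero, and the corresponding products of cosines are orthogonal.

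By the Cauchy–Schwarz inequality,

$$\int\frac{Q_-^2}{Q_+}\le\sup_{|h|\le B/k}\int\frac{q_-(\cdot;h)^2}{q_+(\cdot;h)}\lesssim\frac{B^2}{k^2}\|(\sqrt q)'\|_2^2\lesssim B^2.$$

Bounding the conditional divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(P_\omega,P_{\omega'})\lesssim B^4\cdot k^2\cdot k^{-4}\cdot B^2=B^6/k^2.\tag{6}$$

**Separation.** For active $i,i'$, put

$$w_i(v)=\psi\{k(v-1)-i-1\},\qquad F^\omega_{ii'}(y_1,y_2)=\sum_{l\in I_i,\,l'\in I_{i'}}\omega_{ll'}e_l(y_1)e_{l'}(y_2),$$

and let

$$f_\omega=ky_0\sum_{i,i'}w_i(v_1)w_{i'}(v_2)F^\omega_{ii'}(y_1,y_2).$$

Apply Hoeffding's inequality on a grid of mesh $k^{-4}$ and use the deterministic derivative bounds between grid points. At least half of all $\omega$ satisfy

$$\max_{i,i'}\big(\|F^\omega_{ii'}\|_\infty+k^{-1}\|\nabla F^\omega_{ii'}\|_\infty\big)\lesssim k\sqrt{\log k}.$$

The $w_i$ have disjoint supports. For these $\omega$, the function $f_\omega$ is therefore $Ck^2\sqrt{\log k}$-Lipschitz on the slab $|y_0|\le2/k$, which carries all the laws. Choose the packing $\Omega$ among them, with $D=|I|^2\asymp k^4$.

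The quantity $\mathbb E[w_i(V_j)\mid X_j]$ equals $\frac12\int\psi$ on cell $i$ and vanishes outside cells $i-1,i,i+1$. Within these three cells the cosine frequencies are distinct. Thus, for $l\in I_i$ and $l'\in I_{i'}$, conditional independence given $(Z_1,Z_2)$ yields

$$
\mathbb E_{\omega'}\big[kY_0\,w_i(V_1)w_{i'}(V_2)e_l(Y_1)e_{l'}(Y_2)\big]
=B\omega'_{ll'}\left(\frac B2\cdot\frac{\int\psi}2\cdot\frac{\int\psi^2}{2L}\right)^2.
$$

Consequently $P_{\omega'}f_\omega=c_1B^3k^{-4}\langle\omega,\omega'\rangle$ for a constant $c_1>0$. Distinct members of $\Omega$ satisfy

$$W_1(P_\omega,P_{\omega'})\gtrsim\frac{B^3}{k^2\sqrt{\log k}}\asymp\frac{k^{1-6\beta}}{\sqrt{\log k}}.$$

Take $k=\lceil n_0^{1/(12\beta)}\rceil$. Then $n_0B^6/k^2\le c^6k^4$, so (6) implies (5) for small $c$. The separation is of order $n_0^{-\alpha_2}/\sqrt{\log n_0}$. ∎

### C.4 Proof of Part (c)

Keep $V_1$ and $Y_1$ from Section C.3, and discard $V_2$ and $Y_0$. Generate the uniform variable added to $X_1$ from the now unused latent variable $Z_2$. Give $Y_2$ the conditional density

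$$1+\sigma_1B\sum_{l\in I}\sum_{j=0}^{k-1}\omega_{lj}\psi_l(X_1)\psi'(ky-j).$$

The derivative bounds of Section C.3 still apply. Each coordinate uses two of four latent variables, and there is no additive noise.

Given $V_1$, the density of $(Y_1,Y_2)$ is at least $1/2$ and equals

$$1+B^2\sum_{l,j}\omega_{lj}\,\mathbb E[\psi_l(X_1)^2\mid V_1]\,e_l(y_1)\psi'(ky_2-j).$$

At most $2k+1$ of the conditional expectations are nonzero, and each is at most $1/(2k)$. Orthogonality gives pairwise divergences $O(B^4/k)$.

Use the test function

$$f_\omega=\sum_{i\text{ active}}w_i(v_1)\sum_{l\in I_i}\sum_{j<k}\omega_{lj}e_l(y_1)\psi'(ky_2-j).$$

At each point it involves only $k$ signs. As before, it is $Ck^{3/2}\sqrt{\log k}$-Lipschitz for at least half of all $\omega$. The same conditional expectation calculation gives $P_{\omega'}f_\omega=c_2B^2k^{-3}\langle\omega,\omega'\rangle$ with $c_2>0$.

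A packing with $D=k|I|\asymp k^3$ therefore has separation

$$\gtrsim\frac{B^2}{k^{3/2}\sqrt{\log k}}\asymp\frac{k^{1/2-4\beta}}{\sqrt{\log k}}.$$

Take $k=\lceil n_0^{1/(8\beta)}\rceil$. Then $n_0B^4/k\le c^4k^3$, so (5) holds for small $c$, and the separation is of order $n_0^{-1/2+1/(16\beta)}/\sqrt{\log n_0}$. ∎
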